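# ON THE DIVERGENCE OF THE SAKAWA–SHINDO ALGORITHM IN CONVEX STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Gianatti and Silva proved that, for a convex cost functional and suitable step sizes, the weak limit points of the Sakawa–Shindo algorithm are optimal controls. We show that this cannot be improved to convergence of the iterates. Our example is linear-quadratic, with constant coefficients, controlled volatility, a box constraint and a convex cost functional. For a Baire generic initial control, and for all sequences of step sizes in $(0,1]$ bounded away from zero, the iterates are bounded and their weak limit points fill the whole infinite-dimensional solution set. If the step sizes converge, every solution is even a strong limit point. With a one-sided constraint and a constant step, the iterates tend to infinity in norm. Conversely, for solvable convex problems with affine dynamics and small steps bounded away from zero, we prove that the whole sequence converges in two cases: weakly if the running and terminal costs are convex, and strongly if the problem is linear-quadratic and unconstrained and the step is constant.

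## 1. INTRODUCTION

This article concerns the iterative method of Sakawa and Shindo [20], which was studied by Bonnans [3] for deterministic control problems, and by Mazliak [17] and Bonnans, Gianatti and Silva [4] for stochastic ones. We ask whether, on a convex problem with several solutions, the method selects one of them.

We begin with the setting of [4]. Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$. Write $\mathbb H^2$ for the adapted processes in $L^2([0,T]\times\Omega)$. Given a nonempty closed convex set $U_{ad}\subset\mathbb R^r$, let $\mathcal U$ be the set of $U_{ad}$-valued elements of $(\mathbb H^2)^r$. The state and the cost of $u\in\mathcal U$ are
$$dy=f(y,u,t,\omega)\,dt+\sigma(y,u,t,\omega)\,dW,\qquad y(0)=y_0\in\mathbb R^n,\tag{1.1}$$
$$J(u)=\mathbb E\Big[\int_0^T\ell(y,u,t,\omega)\,dt+g(y(T),\omega)\Big].\tag{1.2}$$
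We denote by $\mathcal U^*$ the set of minimizers of $J$ over $\mathcal U$, and from now on we omit $(t,\omega)$. With the Hamiltonian $H(y,u,p,q)=\ell+p\cdot f+q\cdot\sigma$, the adjoint pair of $u$ solves
$$dp=-\nabla_yH(y,u,p,q)\,dt+q\,dW,\qquad p(T)=\nabla g(y(T)).\tag{1.3}$$

**Algorithm.** Choose $u^0\in\mathcal U$ and step sizes $\varepsilon_k>0$. For $k=1,2,\dots$:

1. Solve (1.3) along $(y^{k-1},u^{k-1})$ to obtain $(p^{k-1},q^{k-1})$.
2. Find a control $u^k$, with state $y^k$, such that almost everywhere
$$u^k=\operatorname*{argmin}_{u\in U_{ad}}\Big\{H(y^k,u,p^{k-1},q^{k-1})+\frac1{2\varepsilon_k}|u-u^{k-1}|^2\Big\}.\tag{1.4}$$

Theorem 4.6 of [4] states the following, under regularity assumptions which cover those of Section 2 below. If $J$ is convex and bounded below, and the steps are small and bounded away from zero, then each weak limit point of $(u^k)$ belongs to $\mathcal U^*$. The abstract of [4] summarizes this as convergence to a solution when the sequence is bounded. We show that the theorem is optimal, and that the summary is valid only along subsequences.

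Our example has $T=m=1$, state $y=(x,M,z)$ with $y_0=0$, and control $u=(v,w)$:
$$dx=v\,dt,\quad dM=v\,dW,\quad dz=w\,dt,\qquad \ell=\tfrac12x^2+Mw,\quad g=-Mz.\tag{1.5}$$
Here $J$ is convex although $\ell$ and $g$ are not, a familiar situation in indefinite stochastic linear-quadratic control [6]. We construct a dense $G_\delta$ set $\mathcal G\subset\mathbb H^2$ for which the following holds whenever $v^0\in\mathcal G$.

- Let $U_{ad}=\mathbb R\times[0,1]$. For every sequence of steps in $(0,1]$ bounded away from zero, $(u^k)$ is bounded and *every* optimal control is a weak limit point. If the steps converge, every optimal control is a strong limit point. The Cesàro means have the same properties (Theorem 4.4).
- Let $U_{ad}=\mathbb R\times[0,\infty)$. For every constant step in $(0,1]$ we have $\|u^k\|\to\infty$, although optimal controls exist (Theorem 4.5).

Both statements persist when the factor $\mathbb R$ is replaced by $[-1,1]$, for generic $v^0$ in a small ball of $L^\infty$. So compactness of $U_{ad}$ does not help.

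We also show that two features of the example cannot be removed. For affine dynamics with convex $\ell$ and $g$, and small steps bounded away from zero, the whole sequence converges weakly as soon as a solution exists (Theorem 5.2). Boundedness is then a conclusion rather than a hypothesis. For solvable unconstrained linear-quadratic problems with convex $J$ and a small constant step, the sequence converges strongly (Proposition 5.3).

Let us compare this with earlier work. For the algorithm (1.4), the general results we know without strong convexity concern subsequences. This includes the recent extension to delay systems in [12]. Flemmig and Poppe [7] obtain convergence of the whole sequence for deterministic problems by changing the penalty term. The modified method of successive approximations [13, 10, 21] evaluates the Hamiltonian at the old state $y^{k-1}$, whereas our example exploits the new state $y^k$ in (1.4).

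The closest positive result is due to Luo and Tseng [15, 16]: regular matrix splitting methods converge on solvable convex quadratic programs in finite dimension. For a linear-quadratic problem and a small constant step, (1.4) is a regular splitting, so our example shows that their theorem fails in $L^2$ (Remark 4.6). Among negative results, Hundal's example [9] separates weak from strong convergence, while here weak convergence itself fails. The counterexamples of Bolte and Pauwels [2] concern other methods and specially constructed nonquadratic functions.

The mechanism is the following. The martingales $M^k$ tend to zero in $L^2$, but for typical $(t,\omega)$ the numbers $M^k(t,\omega)$ make infinitely many large excursions as $k$ grows. The projection in (1.4) turns each excursion into a lasting change of $w^k(t,\omega)$. We prescribe these excursions by sorting Brownian increments according to their signs, in a way compatible with adaptedness.

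Three classical ideas enter the proof. The sorting order comes from the Ul'yanov–Olevskii construction of divergent rearranged Haar series (see [19, 11]). The use of divergent orthogonal series to make the iterates of a self-adjoint contraction diverge pointwise goes back to Burkholder [5] (see also [14]). The final category argument is the usual one for universal families [8].

Section 2 fixes the assumptions. Section 3 computes the iterates for (1.5) and collects estimates. The divergence theorems are proved in Section 4, and the convergence theorems in Section 5.

## 2. MAIN ASSUMPTIONS

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2([0,T]\times\Omega)$, and $P_C$ for the projection onto a closed convex set $C$. The space of bounded adapted processes is $\mathbb H^\infty$, with norm $\|\cdot\|_\infty$. The ball $\mathbb B_\rho:=\{v:\|v\|_\infty\le\rho\}$ is given the metric of $\mathbb H^2$, for which it is complete.

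A *simple process* has the form $\sum_j\zeta_j\mathbf 1_{[t_{j-1},t_j)}$, for a finite partition of $[0,T]$ and bounded $\mathcal F_{t_{j-1}}$-measurable $\zeta_j$. Simple processes are dense in the separable space $\mathbb H^2$. A limit point always means the limit of a subsequence.

All data are jointly measurable, $f,\sigma,\ell$ are adapted, and $g$ is $\mathcal F_T$-measurable. We assume:

**(A1)** The maps $f$ and $\sigma$ are affine in $(y,u)$. Their linear parts are uniformly bounded and their constant terms are square integrable.

**(A2)** The maps $\ell$ and $g$ are $C^2$ in $(y,u)$, with Hessians of norm at most a constant $L>0$. The derivatives $\ell_{yy}$ and $g_{yy}$ are uniformly Lipschitz in $y$. At the origin, $\ell$ is integrable, $\nabla\ell$ is square integrable, and $g$ and $\nabla g$ are bounded.

**Remark 2.1.** These conditions imply (H1), (H2) and (H3)(b) of [4], and (1.5) satisfies them. In (1.5), $M$ is a square integrable martingale, so $\mathbb E[M(1)z(1)]=\mathbb E\int_0^1Mw\,dt$. Hence
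$$J(v,w)=\tfrac12\|x\|^2,\qquad x(t)=\int_0^tv(s)\,ds.\tag{2.1}$$
Thus $J$ is convex and nonnegative. For all the constraint sets used with (1.5), we have $\mathcal U^*=\{(v,w)\in\mathcal U: v=0\}$.

For an integer $\nu\ge1$, let $\mathcal E_\nu$ be the set of sequences $(\varepsilon_k)_{k\ge1}$ with values in $[1/\nu,1]$. A step sequence is *admissible* if it belongs to some $\mathcal E_\nu$. We put
$$\varepsilon_\nu^-:=\inf_{k>\nu}\varepsilon_k,\qquad\varepsilon_\nu^+:=\sup_{k>\nu}\varepsilon_k,\qquad\varepsilon^\pm:=\lim_{\nu\to\infty}\varepsilon^\pm_\nu .$$

**Definition 2.2.** A sequence $(u^k)$ *lingers at* $\bar u$ if there are integers $K_\nu\ge\nu$ such that
$$\lim_{\nu\to\infty}\ \max_{K_\nu\le k\le\nu K_\nu}\|u^k-\bar u\|=0.$$

If a bounded sequence lingers at $\bar u$, then $\bar u$ is a strong limit point of the sequence. It is also a strong limit point of the Cesàro means $k^{-1}\sum_{j=1}^ku^j$, as one sees by taking $k=\nu K_\nu$.

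## 3. THE ALGORITHM ON THE EXAMPLE

In this section and the next, the problem is (1.5). For $v\in\mathbb H^2$ set
$$Sv(t):=\int_0^tv\,ds,\qquad\mathcal Mv(t):=\int_0^tv\,dW,\qquad Qv(t):=\mathbb E\Big[\int_t^1Sv(s)\,ds\,\Big|\,\mathcal F_t\Big].$$
The operators $S$ and $\mathcal M$ have norm at most one on $\mathbb H^2$, and $Q=S^*S$. So $Q$ is self-adjoint and injective, with spectrum in $[0,1]$.

**Lemma 3.1.** *Let $U_{ad}=V\times V'$, with $V,V'$ closed intervals. For any positive steps the algorithm is well defined, and*
$$v^k=P_V\big(v^{k-1}-\varepsilon_kQv^{k-1}\big),\qquad w^k=P_{V'}\big(w^{k-1}+\varepsilon_k\mathcal M(v^{k-1}-v^k)\big).\tag{3.1}$$

*Proof.* We have $H=\frac12x^2+Mw+p_xv+p_zw+q_Mv$. Direct substitution in (1.3) gives
$$p_x=Qv,\qquad(p_M,q_M)=(-z,0),\qquad(p_z,q_z)=(-M,-v).$$
Therefore
$$H(y^k,(v,w),p^{k-1},q^{k-1})=\tfrac12(x^k)^2+(Qv^{k-1})\,v+(M^k-M^{k-1})\,w,$$
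and (1.4) is equivalent to (3.1). These formulas determine first $v^k$ and then $w^k$. ∎

Introduce the polynomials $\pi_0:=1$ and, for $k\ge1$,
$$\pi_k(s):=\prod_{j=1}^k(1-\varepsilon_js),\qquad\varphi_k(s):=\varepsilon_k\big(\pi_{k-1}(s)-\pi_k(s)\big)=\varepsilon_k^2\,s\,\pi_{k-1}(s).$$
When the constraint on $v$ is never active, (3.1) becomes
$$v^k=\pi_k(Q)v^0,\qquad w^k=P_{V'}(w^{k-1}+\Delta^k),\qquad\Delta^k:=\mathcal M\varphi_k(Q)v^0.\tag{3.2}$$
This always holds for $V=\mathbb R$. The next two lemmas show that it also holds for $V=[-1,1]$ when $v^0$ is small. The first is a standard contour argument (compare [18]).

**Lemma 3.2.** *Let $A$ be an operator on a complex Banach space with $\|A\|\le1/2$. Suppose that, whenever $\lambda\ne0$ and $|\arg\lambda|\ge\pi/4$, the operator $\lambda-A$ is invertible and $\|(\lambda-A)^{-1}\|\le c/|\lambda|$. Then $\|\pi_k(A)\|\le C$ for all $k$ and all steps in $(0,1]$, where $C$ depends only on $c$.*

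*Proof.* Let $\tau=\sum_{j\le k}\varepsilon_j$. If $\tau\le2$, then $\|\pi_k(A)\|\le e$. Otherwise, apply Cauchy's formula for $\pi_k(A)$ on the boundary of
$$\{|\lambda|<1/\tau\}\cup\{|\lambda|<1,\ |\arg\lambda|<\pi/4\},$$
an open set containing the spectrum of $A$. We bound the integral of $|\pi_k(\lambda)|\,\|(\lambda-A)^{-1}\|$ over each part.

On the inner arc $|\pi_k|\le e$, so this arc contributes at most $2\pi ec$. On the rest of the boundary $|1-\varepsilon_j\lambda|^2\le1-(\sqrt2-1)\varepsilon_j|\lambda|$, and hence $|\pi_k(\lambda)|\le e^{-\tau|\lambda|/5}$. Each segment thus contributes at most $c\int_1^\infty e^{-s/5}s^{-1}ds$. On the outer arc the integrand is at most $2$. ∎

**Lemma 3.3.** *There is an absolute constant $\rho_0>0$ such that $\|\pi_k(Q)v^0\|_\infty\le1$ for all $v^0\in\mathbb B_{\rho_0}$, all $k$ and all steps in $(0,1]$. For such $v^0$ and such steps, (3.2) holds with $V=[-1,1]$.*

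*Proof.* We apply Lemma 3.2 to $Q$ on the complexification of $\mathbb H^\infty$, where its norm is at most $1/2$. A number $\lambda\neq0$ with $|\arg\lambda|\ge\pi/4$ can be written as $\lambda=-\mu^{-2}$ with $|\arg\mu|\le3\pi/8$. Then $\operatorname{Re}\mu\ge|\mu|/3$. The operator $\lambda-Q=\lambda(\mathrm{Id}+\mu^2Q)$ is invertible on complex $\mathbb H^2$. So it suffices to show that
$$v+\mu^2Qv=b,\qquad v\in\mathbb H^2,\quad b\in\mathbb H^\infty,$$
implies $\|v\|_\infty\le c\|b\|_\infty$ with an absolute constant $c$.

Put $x=Sv$, $p=\mu^2Qv$ and $\gamma(t)=\cosh(\mu(1-t))$. On the closed sector $|\arg\xi|\le3\pi/8$, the function $1+e^{-2\xi}$ has no zero and tends to $1$ at infinity. Hence $|\cosh\xi|\ge c_1e^{\operatorname{Re}\xi}$ there, for some $c_1>0$. Since also $|\sinh\xi|\le e^{\operatorname{Re}\xi}$,
$$|\gamma'(s)/\gamma(t)|\le c_1^{-1}|\mu|\,e^{-|\mu|(s-t)/3}\qquad(0\le t\le s\le1).\tag{3.3}$$

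We have $\dot x=b-p$, and $p+\mu^2\int_0^\cdot x\,ds$ is a square integrable martingale. As $\gamma''=\mu^2\gamma$, the process $\gamma p+\gamma'x-\int_0^\cdot\gamma'b\,ds$ is a martingale too. Using $p(1)=\gamma'(1)=0$, we obtain
$$a(t):=p(t)+\frac{\gamma'(t)}{\gamma(t)}x(t)=-\mathbb E\Big[\int_t^1\frac{\gamma'(s)}{\gamma(t)}\,b(s)\,ds\,\Big|\,\mathcal F_t\Big].$$
By (3.3), $\|a\|_\infty\le3c_1^{-1}\|b\|_\infty$. Moreover $(x/\gamma)'=(b-a)/\gamma$ and $x(0)=0$, so
$$v(t)=\dot x(t)=(b-a)(t)+\int_0^t\frac{\gamma'(t)}{\gamma(s)}\,(b-a)(s)\,ds.$$
A second use of (3.3) gives $\|v\|_\infty\le(1+3/c_1)^2\|b\|_\infty$. Take $\rho_0=1/C$, with $C$ from Lemma 3.2. The last assertion follows from (3.1) by induction. ∎

Part (3) of the next lemma says that a spectral component at $\lambda$ acts on $w^k$ essentially when $k$ is of order $1/\lambda$.

**Lemma 3.4.** *Let $(\varepsilon_k)\in\mathcal E_\nu$, $v\in\mathbb H^2$ and $\lambda\in(0,1]$.*

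1. *We have $\|\varphi_k(Q)\|\le1$ and $\|\varphi_k(Q)v-\varphi_k(\lambda)v\|\le\|Qv-\lambda v\|$.*
2. *As $k\to\infty$, both $\|\pi_k(Q)v\|$ and $k\|\varphi_k(Q)v\|$ tend to zero, uniformly over $\mathcal E_\nu$.*
3. *For integers $\nu\le k'<k''$ there are numbers $c_k\ge0$, vanishing for $k\notin(k',k'']$, such that*
$$\sum_kc_k\in[\varepsilon_\nu^-,\varepsilon_\nu^+],\qquad\sum_{k\ge1}|\varphi_k(\lambda)-c_k|\le2\big(k'\lambda+e^{-k''\lambda/\nu}\big).$$

*Proof.* On $[0,1]$ we have $0\le\varphi_k\le1$ and
$$\varepsilon_k^{-2}\varphi_k'(s)=\pi_{k-1}(s)-\sum_{j<k}\varepsilon_js\prod_{i<k,\,i\ne j}(1-\varepsilon_is).$$
The two terms are the probabilities of no success and of exactly one success in independent trials with parameters $\varepsilon_js$. Hence $|\varphi_k'|\le1$, and (1) follows from the spectral theorem.

Next, $0\le\pi_k(s)\le e^{-ks/\nu}$ and $k\varphi_k(s)\le kse^{-(k-1)s/\nu}$. These majorants are at most $1+\nu$ and tend to zero for each $s\in(0,1]$. Since $Q$ is injective, dominated convergence for the spectral measure of $v$ gives (2).

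Finally, the numbers $\pi_{k-1}(\lambda)-\pi_k(\lambda)$, $k\ge1$, form a probability vector. Its mass outside $(k',k'']$ is
$$1-\pi_{k'}(\lambda)+\pi_{k''}(\lambda)\le k'\lambda+e^{-k''\lambda/\nu}.$$
Move this mass to the index $k''$, and then multiply the $k$-th entry by $\varepsilon_k$. The resulting numbers $c_k$ satisfy (3). ∎

We also need approximate eigenvectors of $Q$ that are localized both in $t$ and in $\omega$.

**Lemma 3.5.** *Let $I=(a,b)\subset[0,1]$. For all large $\mu$ there is a deterministic function $\psi_{I,\mu}\in C_c^\infty(I)$ such that $\int\psi_{I,\mu}^2\,dt=1$, $|\psi_{I,\mu}|\le2|I|^{-1/2}$, and*
$$\|(Q-\mu^{-2})(\xi\psi_{I,\mu})\|\le C_I\|\xi\|_\infty\,\mu^{-3}$$
*for every bounded $\mathcal F_a$-measurable $\xi$.*

*Proof.* Fix $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\int\chi^2\ge\frac23|I|$. Let $\psi_{I,\mu}$ be $\chi(t)\cos\mu t$ divided by its $L^2$ norm. That norm is at least $\frac12|I|^{1/2}$ for large $\mu$.

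For any $\Psi\in C_c^\infty(I)$ we have $Q(\xi\Psi'')=-\xi\Psi$, because $\xi\Psi$ is adapted. Choose
$$\Psi=-\mu^{-2}\chi\cos\mu t+2\mu^{-3}\chi'\sin\mu t+3\mu^{-4}\chi''\cos\mu t.$$
Then, uniformly in $t$,
$$\Psi''=\chi\cos\mu t+O(\mu^{-3}),\qquad-\Psi=\mu^{-2}\chi\cos\mu t+O(\mu^{-3}).$$
Since $\|Q\|\le1$, the estimate follows. ∎

## 4. DIVERGENCE

We first construct a single excursion. Fix an integer $d\ge1$, and consider the $2^d-1$ words $\alpha$ over $\{-1,1\}$ of length $|\alpha|<d$, including the empty word. We order them by increasing value of
$$\operatorname{pos}(\alpha):=\sum_{l=1}^{|\alpha|}\alpha_l2^{-l}.$$
These values are distinct. If $\beta$ is a proper extension of $\alpha$, then $\operatorname{pos}(\beta)-\operatorname{pos}(\alpha)$ has the sign of the first added letter.

A *block* is an interval $[a,b]\subset[0,1]$, divided into consecutive subintervals $I_1,\dots,I_d$ of equal length. Assign to each word a deterministic frequency $\mu_\alpha$, large enough for Lemma 3.5, and set
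$$\psi_\alpha:=\psi_{I_{|\alpha|+1},\mu_\alpha},\qquad X_\alpha:=\int_0^1\psi_\alpha\,dW.$$
Define events by $\Omega_\emptyset:=\Omega$ and $\Omega_{(\alpha,\pm1)}:=\Omega_\alpha\cap\{\pm X_\alpha>0\}$. Finally, put
$$Y_\alpha:=\frac{\sqrt{2\pi}}d\,\mathbf 1_{\Omega_\alpha}X_\alpha,\qquad\Sigma^\pm:=\sum_\alpha\max(\pm Y_\alpha,0).$$

**Lemma 4.1.** *Almost surely, in the ordered family $(Y_\alpha)$ every positive term precedes every negative term. For any choice of the frequencies, $\mathbb E|\Sigma^\pm-1|^2\le\pi/d$.*

*Proof.* For almost every $\omega$ and each $l\le d$, exactly one word $\alpha^l$ of length $l-1$ satisfies $\omega\in\Omega_{\alpha^l}$. Put $Z_l=X_{\alpha^l}$. For $l'>l$, the word $\alpha^{l'}$ extends $\alpha^l$, and the first added letter is the sign of $Z_l$.

Suppose that $Z_l>0>Z_{l'}$. If $l<l'$, then $\alpha^{l'}$ comes after $\alpha^l$ because $Z_l>0$. If $l>l'$, then $\alpha^l$ comes before $\alpha^{l'}$ because $Z_{l'}<0$. This proves the first assertion.

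The word $\alpha^l$ is known at the left endpoint of $I_l$. Each $X_\alpha$ with $|\alpha|=l-1$ is standard normal and independent of the past at that time. Hence $Z_1,\dots,Z_d$ are independent standard normal variables. The variable $\sqrt{2\pi}\max(\pm Z_l,0)$ has mean $1$ and second moment $\pi$, which gives the second assertion. ∎

Given a bounded $\mathcal F_a$-measurable *amplitude* $A$, the *pieces* of the block are the adapted processes
$$h_\alpha:=A\,\frac{\sqrt{2\pi}}d\,\mathbf 1_{\Omega_\alpha}\psi_\alpha .$$
Each has the form covered by Lemma 3.5. They have disjoint supports in $[0,1]\times\Omega$, and
$$\Big\|\sum_\alpha h_\alpha\Big\|_\infty\le\frac{6\|A\|_\infty}{\sqrt{d(b-a)}},\qquad\mathcal Mh_\alpha(t)=\begin{cases}0,&t\le a,\\AY_\alpha,&t\ge b.\end{cases}\tag{4.1}$$

We now combine several blocks. Fix positive integers $R,\nu$ and a simple process $\zeta\ge0$. Write $P_R:=P_{[0,R]}$, and consider the recursion (3.2) with $V'=[0,R]$. For an integer $K\geq\nu$ define
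$$F_K(v^0):=\sup\Big\|\operatorname{dist}\Big(w^k,\big[P_R(\varepsilon_\nu^-\zeta),\,P_R(\varepsilon_\nu^+\zeta)\big]\Big)\Big\|.\tag{4.2}$$
The distance is taken pointwise in $(t,\omega)$. The supremum runs over all $(\varepsilon_k)\in\mathcal E_\nu$, all adapted $w^0$ with values in $[0,R]$, and all $K\le k\le\nu K$. Let
$$\mathcal O(R,\nu,\zeta):=\bigcup_{K\ge\nu}\{v^0\in\mathbb H^2:F_K(v^0)<1/\nu\}.$$

**Proposition 4.2.** *The set $\mathcal O(R,\nu,\zeta)$ is open in $\mathbb H^2$. For every $v\in\mathbb H^2$ and $\eta>0$ it contains a point $v+h$ with $\|h\|_\infty\le\eta$.*

*Proof.* By Lemma 3.4(1) and the nonexpansiveness of $P_R$, the function $F_K$ is Lipschitz with constant $\nu K$. This proves openness.

For the second assertion we may assume that
$$\eta\le\tfrac12,\qquad\eta\,(\|\zeta\|_\infty+2R+2)<1/\nu.\tag{4.3}$$
We choose four parameters $\tau,d,\Gamma,N$, in this order. None of them depends on the step sequence in $\mathcal E_\nu$ or on $w^0$.

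*Step 1: the perturbation.* Write $\zeta=\sum_{j=1}^{\bar\jmath}\zeta_j\mathbf 1_{[t_{j-1},t_j)}$. Choose $\tau>0$ with $2\tau<\min_j(t_j-t_{j-1})$ and $2\bar\jmath\tau\le\eta^2$. For each $j$ we use two blocks:

- an *erasing* block $[t_{j-1},t_{j-1}+\tau]$, with amplitude $2\nu R$;
- a *writing* block $[t_{j-1}+\tau,t_{j-1}+2\tau]$, with amplitude $-\zeta_j$.

Let $\Omega'$ be the event that $|\Sigma^\pm-1|\le\eta$ in all $2\bar\jmath$ blocks. Choose $d$ so large that the bound in (4.1) is at most $\eta$ for every block, and that $4\bar\jmath\pi/(d\eta^2)\le\eta^2$. By Lemma 4.1 and Chebyshev's inequality, $\mathbb P(\Omega')\ge1-\eta^2$ whatever the frequencies.

List the pieces block by block in chronological order, using the order of words within each block. Call them $h_1,\dots,h_B$, where $B=2\bar\jmath(2^d-1)$. For integers $\Gamma\ge2$ and $N\ge\nu$, put
$$k_i:=N\Gamma^{2i}\quad(0\le i\le B),\qquad\lambda_i:=\frac1{N\Gamma^{2i-1}}\quad(1\le i\le B),\qquad K:=k_B.$$
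Give the $i$-th piece the frequency $\lambda_i^{-1/2}$. All frequencies are at least $\sqrt N$, so Lemma 3.5 applies for large $N$. It gives
$$\|Qh_i-\lambda_ih_i\|\le CN^{-3/2},\tag{4.4}$$
with $C$ independent of $\Gamma$ and $N$. Set $h:=\sum_ih_i$ and $v^0:=v+h$. Then $\|h\|_\infty\le\eta$, and in particular $\|h_i\|\le1$.

*Step 2: the pieces act one after another.* Fix $(\varepsilon_k)\in\mathcal E_\nu$ and $w^0$. Apply Lemma 3.4(3) with $(\lambda,k',k'')=(\lambda_i,k_{i-1},k_i)$. We obtain numbers $c_{i,k}\ge0$, vanishing for $k\notin(k_{i-1},k_i]$, with
$$\theta_i:=\sum_kc_{i,k}\in[\varepsilon_\nu^-,\varepsilon_\nu^+],\qquad\sum_k|\varphi_k(\lambda_i)-c_{i,k}|\le2(\Gamma^{-1}+e^{-\Gamma/\nu}).$$
Put $\tilde\Delta^k:=\sum_ic_{i,k}\mathcal Mh_i$. Then $\Delta^k-\tilde\Delta^k$ is the image under $\mathcal M$ of
$$\sum_i\big(\varphi_k(\lambda_i)-c_{i,k}\big)h_i+\sum_i\big(\varphi_k(Q)-\varphi_k(\lambda_i)\big)h_i+\varphi_k(Q)v.$$
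There are at most $\nu N\Gamma^{2B}$ indices in $(N,\nu K]$. By Lemma 3.4(1) and (4.4),
$$\sum_{N<k\le\nu K}\|\Delta^k-\tilde\Delta^k\|\le2B(\Gamma^{-1}+e^{-\Gamma/\nu})+\nu\Gamma^{2B}\Big(\frac{BC}{\sqrt N}+\sup_{k>N}k\|\varphi_k(Q)v\|\Big).$$
Choose $\Gamma$ so that the first term is at most $\eta$. By Lemma 3.4(2), we can then choose $N$ so that the second is at most $\eta$ for all sequences in $\mathcal E_\nu$.

Define $\tilde w^N:=w^N$ and $\tilde w^k:=P_R(\tilde w^{k-1}+\tilde\Delta^k)$ for $k>N$. Since $\tilde\Delta^k=0$ for $k>K$ and $P_R$ is nonexpansive,
$$\|w^k-\tilde w^K\|\le2\eta\qquad(K\le k\le\nu K).\tag{4.5}$$

*Step 3: computation of $\tilde w^K$.* If $s\in[0,R]$ and $ab\ge0$, then
$$P_R\big(P_R(s+a)+b\big)=P_R(s+a+b).\tag{4.6}$$
At a given $(t,\omega)$, the increments $\tilde\Delta^k$ with $k\in(k_{i-1},k_i]$ have a common sign. Thus
$$\tilde w^{k_i}=P_R\big(\tilde w^{k_{i-1}}+\theta_i\,\mathcal Mh_i\big),\qquad i=1,\dots,B.$$
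Fix $t\in[t_{j-1}+2\tau,t_j)$ and $\omega\in\Omega'$, outside a null set. We follow this recursion using (4.1), (4.6) and Lemma 4.1.

- The blocks with index less than $j$ leave $\tilde w$ at some point of $[0,R]$.
- The $j$-th erasing block gives nonnegative increments followed by nonpositive ones. The latter have total size at least $\nu^{-1}\cdot2\nu R\,(1-\eta)\ge R$. So $\tilde w=0$ at the end of this block.
- The $j$-th writing block first gives nonpositive increments, which leave $\tilde w$ at $0$. It then gives nonnegative increments with sum $\theta\zeta_j\Sigma^-$. Here $\theta$ is a weighted average of the $\theta_i$, so it lies in $[\varepsilon_\nu^-,\varepsilon_\nu^+]$.
- The later blocks start after $t$ and give zero increments.

Hence $\tilde w^K(t,\omega)=P_R(\theta\zeta_j\Sigma^-)$, which is within $\eta\|\zeta\|_\infty$ of the interval in (4.2). The excluded pairs $(t,\omega)$ have measure at most $2\eta^2$, and there the distance is at most $R$. Together with (4.5) and (4.3), this gives
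$$F_K(v+h)\le\eta\|\zeta\|_\infty+2R\eta+2\eta<1/\nu.\qquad∎$$

Fix a countable family $\mathcal Z$ of nonnegative simple processes that is dense in the nonnegative cone of $\mathbb H^2$. Define
$$\mathcal G:=\bigcap_{R\ge1}\ \bigcap_{\nu\ge1}\ \bigcap_{\zeta\in\mathcal Z}\mathcal O(R,\nu,\zeta).$$

**Corollary 4.3.** *The set $\mathcal G$ is a dense $G_\delta$ in $\mathbb H^2$, and $\mathcal G\cap\mathbb B_\rho$ is a dense $G_\delta$ in $\mathbb B_\rho$ for every $\rho>0$.*

*Moreover, let $v^0\in\mathcal G$, let the steps be admissible, and let $(w^k)_{k\ge0}$ be a $[0,R]$-valued solution of (3.2) with $V'=[0,R]$, where $R$ is a positive integer. For every nonnegative $\zeta\in\mathbb H^2$ there are integers $K_\nu\ge\nu$ with*
$$\lim_{\nu\to\infty}\ \max_{K_\nu\le k\le\nu K_\nu}\Big\|\operatorname{dist}\Big(w^k,\big[P_R(\varepsilon^-\zeta),\,P_R(\varepsilon^+\zeta)\big]\Big)\Big\|=0.\tag{4.7}$$

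*Proof.* By Proposition 4.2, each $\mathcal O(R,\nu,\zeta)$ is open and dense in $\mathbb H^2$. Its trace on $\mathbb B_\rho$ is also dense, because the points with $\|v\|_\infty<\rho$ are dense in $\mathbb B_\rho$. Baire's theorem gives the first assertion.

For (4.7), take $\zeta^\nu\in\mathcal Z$ with $\zeta^\nu\to\zeta$. For large $\nu$ the steps belong to $\mathcal E_\nu$, and we let $K_\nu$ be given by $v^0\in\mathcal O(R,\nu,\zeta^\nu)$. It remains to note that $\varepsilon_\nu^\pm\zeta^\nu\to\varepsilon^\pm\zeta$ in $\mathbb H^2$. ∎

In the two main theorems we assume that
$$\text{either}\quad V=\mathbb R\ \text{ and }\ v^0\in\mathcal G,\qquad\text{or}\quad V=[-1,1]\ \text{ and }\ v^0\in\mathcal G\cap\mathbb B_{\rho_0}.\tag{4.8}$$

**Theorem 4.4.** *Consider (1.5) with $U_{ad}=V\times[0,1]$, and let $u^0=(v^0,w^0)\in\mathcal U$ satisfy (4.8). For every admissible step sequence, the iterates are bounded, $J(u^k)$ decreases to $\min J=0$, and:*

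1. *The sequence $(u^k)$ lingers at every $(0,\bar w)\in\mathcal U^*$ for which $\bar w$ takes only the values $0$ and $1$.*
2. *The set of weak limit points of $(u^k)$ is all of $\mathcal U^*=\{(0,\bar w):\bar w\in\mathbb H^2,\ 0\le\bar w\le1\}$. The same holds for the Cesàro means.*
3. *If $(\varepsilon_k)$ converges, then $(u^k)$ lingers at every point of $\mathcal U^*$. In particular, every optimal control is a strong limit point of the iterates and of their Cesàro means.*

*Proof.* By Lemmas 3.1 and 3.3, the iterates satisfy (3.2). By Lemma 3.4(2), $v^k\to0$. So $(u^k)$ is bounded, and $J(u^k)=\frac12(Q\pi_k(Q)^2v^0,v^0)$ decreases to zero. Also, all weak limit points of the iterates and of their means lie in $\mathcal U^*$.

Let $(0,\bar w)\in\mathcal U^*$, and apply (4.7) with $R=1$ and $\zeta=\bar w/\varepsilon^-$. The interval in (4.7) reduces to the point $\bar w$ if $\bar w$ is $\{0,1\}$-valued, and also if $\varepsilon^-=\varepsilon^+$. This proves (1) and (3).

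The weak topology is metrizable on bounded subsets of a separable Hilbert space. Hence the set of weak limit points of a bounded sequence is weakly closed. To deduce (2) from (1), it suffices to show that the $\{0,1\}$-valued adapted processes are weakly dense among the $[0,1]$-valued ones. If $\bar w$ is simple and $[0,1]$-valued, the adapted processes $\mathbf 1_{\{jt-\lfloor jt\rfloor<\bar w(t,\omega)\}}$ converge to $\bar w$ weakly in $L^2(0,1)$ for each $\omega$, as $j\to\infty$. By dominated convergence they converge weakly in $\mathbb H^2$. The general case follows from the density of simple processes. ∎

**Theorem 4.5.** *Consider (1.5) with $U_{ad}=V\times[0,\infty)$, and let $u^0\in\mathcal U$ satisfy (4.8). For every constant step $\varepsilon\in(0,1]$, we have $w^k\to+\infty$ in measure on $[0,1]\times\Omega$. In particular $\|u^k\|\to\infty$, and no subsequence converges weakly, although $\mathcal U^*\neq\emptyset$.*

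*Proof.* Again (3.2) holds, and $M^k=\mathcal Mv^k\to0$ in $\mathbb H^2$. By (3.1),
$$w^k=\max\big(0,\ w^{k-1}+\varepsilon M^{k-1}-\varepsilon M^k\big).$$
So $w^k+\varepsilon M^k$ is nondecreasing in $k$. Let $w^\infty\le+\infty$ be its pointwise limit.

Fix a positive integer $R$, and let $w_R^k$ solve (3.2) with $V'=[0,R]$ and initial value $\min(w^0,R)$. By induction, $w^k\ge w_R^k$. By (4.7) with $\zeta=R/\varepsilon$, there is a subsequence along which $w_R^k\to R$ and $M^k\to0$ almost everywhere. Thus $w^\infty\ge R$ almost everywhere.

Since $R$ is arbitrary, $w^\infty=+\infty$ almost everywhere. As $M^k\to0$ in measure, the result follows. ∎

**Remark 4.6.** (i) The set $\mathcal G$ does not depend on the steps. So Theorem 4.4 applies to any line search or other rule whose output is an admissible sequence of numbers.

(ii) If $y^k$ is replaced by $y^{k-1}$ in (1.4), the method becomes gradient projection on (1.5). Under (4.8) it produces $(\pi_k(Q)v^0,w^0)$, which converges strongly for admissible steps. The divergence is therefore caused by the use of the new state.

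(iii) Put $\mathcal Q(v,w)=(Qv,0)$ and $\mathcal B(v,w)=\varepsilon^{-1}(v,w)+(0,\mathcal Mv)$. For a constant step, (3.1) reads
$$\big(\mathcal B(u^k-u^{k-1})+\mathcal Qu^{k-1},\,u-u^k\big)\ge0\qquad\text{for all }u\in\mathcal U.$$
For $\varepsilon\le1/2$, the operator $2\mathcal B-\mathcal Q$ is coercive, so the splitting is regular in the sense of [15, 16]. Their convergence theorem thus has no analogue for pointwise bounds in $L^2$, even for weak convergence and with $\varepsilon\mathcal B$ arbitrarily close to the identity.

(iv) The theorems concern generic initial controls for the undiscretized problem, and the iteration counts in the proof are very large. The example uses the control in the volatility. We do not settle the corresponding question under assumption (H3)(a) of [4], where the volatility is uncontrolled.

## 5. CONVERGENCE

We return to a general problem satisfying (A1)–(A2). Two standard facts from [1] will be used.

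- *Baillon–Haddad theorem.* If a convex function $\Phi$ on a Hilbert space has an $L$-Lipschitz gradient, then $\|\nabla\Phi(a)-\nabla\Phi(b)\|^2\le L(\nabla\Phi(a)-\nabla\Phi(b),a-b)$. Consequently $\mathrm{Id}-\varepsilon\nabla\Phi$ is nonexpansive for $0<\varepsilon\le2/L$.
- *Opial's lemma.* A sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak limit points lie in the set.

Write $J=\Phi\circ\mathcal A$, where
$$\mathcal Au:=(y,u,y(T)),\qquad\Phi(y,u,\xi):=\mathbb E\Big[\int_0^T\ell(y,u)\,dt+g(\xi)\Big].$$
By (A1), $\mathcal A$ is a continuous affine map into $(\mathbb H^2)^{n+r}\times L^2(\Omega,\mathcal F_T)^n$. Let $a\ge1$ be the norm of its linear part. By (A2), $\nabla\Phi=(\nabla_y\ell,\nabla_u\ell,\nabla g)$ is $L$-Lipschitz. Hence $\nabla J$ is Lipschitz with constant $\Lambda:=a^2L$.

By [4, Theorem 3.3], the algorithm is well defined for all sufficiently small steps. We fix $\varepsilon_0\le1/(4\Lambda)$ such that this holds for steps in $(0,\varepsilon_0]$. We also have $\nabla J(u)=\nabla_uH(y,u,p,q)$ [4, (4.27)]. Put
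$$\delta_k:=u^k-u^{k-1},\qquad G_k:=\nabla J(u^k),\qquad e_k:=\nabla_u\ell(y^k,u^k)-\nabla_u\ell(y^{k-1},u^{k-1}).$$
Since $f_u$ and $\sigma_u$ do not depend on $(y,u)$, the optimality condition for (1.4) is
$$u^k=P_{\mathcal U}\big(u^{k-1}-\varepsilon_k(G_{k-1}+e_k)\big).\tag{5.1}$$
Equivalently, $n_k:=-\delta_k/\varepsilon_k-G_{k-1}-e_k$ belongs to the normal cone to $\mathcal U$ at $u^k$. Define the residual $r_k:=G_k+n_k$.

The following form of the descent property [4, Theorem 4.2] has a short proof.

**Lemma 5.1.** *If $J$ is convex and $\varepsilon_k\le\varepsilon_0$, then*
$$J(u^{k-1})-J(u^k)\ge\frac{\|\delta_k\|^2}{2\varepsilon_k}\ge\frac{\varepsilon_k}5\|r_k\|^2.$$

*Proof.* Both $\|e_k\|$ and $\|G_k-G_{k-1}\|$ are at most $\Lambda\|\delta_k\|$. Hence $\|r_k+\delta_k/\varepsilon_k\|\le\|\delta_k\|/(2\varepsilon_k)$, which gives the second inequality. By convexity and $(n_k,\delta_k)\ge0$,
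$$J(u^k)-J(u^{k-1})\le(G_k,\delta_k)\le(r_k,\delta_k)\le-\|\delta_k\|^2/(2\varepsilon_k).\qquad∎$$

**Theorem 5.2.** *Assume (A1)–(A2), that $\ell$ is convex in $(y,u)$, that $g$ is convex, and that $\mathcal U^*\ne\emptyset$. If $0<\inf\varepsilon_k\le\sup\varepsilon_k\le\varepsilon_0$, then for every $u^0\in\mathcal U$ the whole sequence $(u^k)$ converges weakly to an optimal control. Moreover $J(u^k)-\min_{\mathcal U}J=O(1/k)$.*

*Proof.* The aim is to show that the errors $e_k$ in (5.1) are summable.

*Step 1: the residual decreases.* Let $D_k:=(G_k-G_{k-1},\delta_k)$. The function $\Phi$ is convex, so the Baillon–Haddad theorem gives
$$\|\nabla\Phi(\mathcal Au^k)-\nabla\Phi(\mathcal Au^{k-1})\|^2\le LD_k.$$
Now $e_k$ is one component of this difference, and $G_k-G_{k-1}$ is its image under an operator of norm $a$. Therefore
$$\|e_k\|^2\le\Lambda D_k,\qquad\|G_k-G_{k-1}\|^2\le\Lambda D_k.\tag{5.2}$$

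Let $k\ge2$ and put $s_k:=G_{k-1}+n_k=-\delta_k/\varepsilon_k-e_k$. Monotonicity of the normal cone gives $(n_k-n_{k-1},\delta_k)\ge0$, that is, $(s_k-r_{k-1},s_k+e_k)\le0$. Consequently
$$\|s_k\|^2-\|r_{k-1}\|^2\le-2(s_k-r_{k-1},e_k)-\|s_k-r_{k-1}\|^2\le\|e_k\|^2.$$
Expanding $r_k=s_k+G_k-G_{k-1}$, and using (5.2) and $2/\varepsilon_k\ge8\Lambda$, we get
$$\|r_k\|^2-\|r_{k-1}\|^2\le-\frac{2D_k}{\varepsilon_k}+\|G_k-G_{k-1}-e_k\|^2\le-4\Lambda D_k\le-4\|e_k\|^2.\tag{5.3}$$

*Step 2: summability.* Let $\gamma_k:=J(u^k)-\min_{\mathcal U}J$, which is nonincreasing. Below, $C$ denotes constants independent of $k$. Lemma 5.1, (5.3) and the Cauchy–Schwarz inequality give, for $k\ge1$,
$$k\|r_{2k}\|^2\le C\gamma_k,\qquad\sum_{2k<i\le4k}\|e_i\|\le\sqrt k\,\|r_{2k}\|\le C\sqrt{\gamma_k}.\tag{5.4}$$
Any $u^*\in\mathcal U^*$ is a fixed point of the nonexpansive map $P_{\mathcal U}\circ(\mathrm{Id}-\varepsilon_k\nabla J)$. So (5.1) implies
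$$\|u^k-u^*\|\le\|u^{k-1}-u^*\|+\varepsilon_0\|e_k\|.\tag{5.5}$$
Since $(\gamma_k)$ is bounded, (5.3)–(5.5) yield $\|r_k\|\le Ck^{-1/2}$ and $\|u^k-u^*\|\le C\log k$ for $k\ge2$. By convexity,
$$\gamma_k\le(G_k,u^k-u^*)\le(r_k,u^k-u^*)\le Ck^{-1/2}\log k.\tag{5.6}$$
Insert this in (5.4) and sum over $k=2^j$. We obtain $\sum_k\|e_k\|<\infty$.

*Step 3: conclusion.* By (5.5), $\|u^k-u^*\|$ now converges for every $u^*\in\mathcal U^*$. By (5.6) and the weak lower semicontinuity of $J$, all weak limit points are optimal. Opial's lemma gives weak convergence.

As $(u^k)$ is bounded, (5.6) and (5.4) give $\gamma_{2k}^2\le C\|r_{2k}\|^2\le C\gamma_k/k$. Thus $b_j:=2^j\gamma_{2^j}$ satisfies $b_{j+1}^2\le Cb_j$, and is therefore bounded. Since $(\gamma_k)$ is nonincreasing, $\gamma_k=O(1/k)$. ∎

**Proposition 5.3.** *Assume (A1)–(A2), that $\ell$ and $g$ are polynomials of degree at most two in $(y,u)$, and that $U_{ad}=\mathbb R^r$. Suppose that $J$ is convex and $\mathcal U^*\ne\emptyset$. For every constant step $\varepsilon\le\varepsilon_0$ and every $u^0$, the sequence $(u^k)$ converges strongly to an optimal control.*

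*Proof.* Fix $u^*\in\mathcal U^*$. We have $\nabla J(u)=\mathcal Q(u-u^*)$ and $e_k=E\delta_k$, where $\mathcal Q$ is self-adjoint with $0\le\mathcal Q\le\Lambda$, and $E$ is linear with $\|E\|\le\Lambda$. By (5.1),
$$u^k-u^*=(\mathrm{Id}-A)^k(u^0-u^*),\qquad A:=\varepsilon(\mathrm{Id}+\varepsilon E)^{-1}\mathcal Q,\qquad\|A\|\le\tfrac13.$$
For $\lambda\ne0$ with $|\arg\lambda|\ge\pi/4$, we have $\|(\lambda-\varepsilon\mathcal Q)^{-1}\|\le\sqrt2/|\lambda|$ and
$$(\mathrm{Id}+\varepsilon E)(\lambda-A)=(\lambda-\varepsilon\mathcal Q)+\lambda\varepsilon E,\qquad\|\lambda\varepsilon E\|\le|\lambda|/4.$$
A Neumann series gives $\|(\lambda-A)^{-1}\|\le3/|\lambda|$. By Lemma 3.2 with unit steps, the powers of $\mathrm{Id}-A$ are uniformly bounded.

By the mean ergodic theorem for power bounded operators on reflexive spaces [14, Chapter 2], the control space is $\ker A\oplus\overline{\operatorname{ran}A}$. Lemma 5.1 gives $\delta_k\to0$ for every $u^0$. This means that $(\mathrm{Id}-A)^k\to0$ pointwise on $\operatorname{ran}A$, and hence on its closure. So $u^k$ converges to a point of $u^*+\ker A=u^*+\ker\mathcal Q=\mathcal U^*$. ∎

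**Remark 5.4.** Theorem 5.2 tolerates no loss of convexity in the data, even when $J$ is unchanged. Replace the costs in (1.5) by $\ell=\frac12x^2+\beta Mw$ and $g=-\beta Mz$. The functional $J$ does not depend on $\beta$, and Theorem 5.2 applies when $\beta=0$. For $\beta>0$ the Hessians of $\ell$ and $g$ are bounded below by $-\beta$, and the only change in (3.2) is that $\Delta^k=\mathcal M\varphi_k(Q)(\beta v^0)$. Theorems 4.4 and 4.5 therefore hold for every $\beta>0$, with $\beta^{-1}\mathcal G$ in place of $\mathcal G$.
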